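# Tree inequalities and the integrality gap of the spanning 1-RPP with concave traversal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 1-RPP formulation of the Rural Postman Problem has separate binary variables for the first and the second traversal of an edge, so it can price them differently. We ask how strong its linear relaxations are when it does. We assume that every vertex must be visited, that costs are nonnegative, that a second traversal costs at most as much as the first, and that servicing an edge costs at least as much as deadheading it. Connectivity and parity inequalities then leave an integrality gap of at least 2.

We introduce tree inequalities, which generalize the p-connectivity inequalities, and give conditions under which they induce facets. Any point satisfying them, the bounds and the simplest parity inequalities can be rounded in polynomial time. The resulting tour costs at most 3/2 of the point's service and first-traversal cost plus 1/2 of its second-traversal cost. This extends Wolsey's theorem from linear costs to edge-dependent concave costs. Using the theorem of Karlin, Klein and Oveis Gharan, we deduce that the gap is strictly below 3/2.

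**Keywords:** Rural Postman Problem, facet, integrality gap, concave costs.

## 1 Introduction

The Rural Postman Problem (RPP) asks for a cheapest closed walk traversing a given set of required edges. The paper [1] formulates it with two variables $x_e,y_e$ for the first and second traversal of each non-required edge, following the model of [2] for the Maximum Benefit Chinese Postman Problem. It calls this model the 1-RPP and proves that connectivity, parity, p-connectivity and K-C inequalities induce facets of its polytope.

Such inequalities are sought because they give lower bounds, and a facet proof does not say how good those bounds are. For linear costs, where both traversals have the same price, much is known. Wolsey [3] showed that the Christofides–Serdyukov algorithm for the Traveling Salesman Problem (TSP) stays within 3/2 of the subtour relaxation, and Frederickson [4] adapted that algorithm to the RPP. Karlin, Klein and Oveis Gharan [5, 6] brought the TSP gap below 3/2, and Li et al. [7] did the same for the RPP. A ratio below 3/2 is also known with penalties for unserved vertices and edges [8].

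The variables of [1] can also express that a street must be cleared, or a right of way bought, only the first time it is used. The cost of an edge is then concave in the number of traversals, with a discount that varies from edge to edge. This model contains both the minimum spanning tree problem and the metric TSP. We know of no published bound on its integrality gap. The classical arguments give 5/3 (Note 2).

In this paper we recover the guarantees of the linear case. Under the assumptions in the abstract, we round any point $(x,y)$ of an explicit relaxation to a tour of cost at most

$$\tfrac32\,(C_R+a\cdot x)+\tfrac12\, b\cdot y,$$

where $C_R$ is the total service cost and $a,b$ are the costs of first and second traversals (Theorem 3). We then show that the gap is at most $3/2-10^{-75}$, and that a deterministic polynomial algorithm attains this bound (Theorem 4).

Our parity correction may delete tree edges, after which the graph is reconnected with doubled edges. Deleting edges during parity correction is due to Mömke and Svensson [9]. Reconnection, and its anticipation in the cost of the join, are due to Sebő and van Zuylen [10]. Li [11] uses reconnection and greedy witness cuts for Path TSP. The new ingredients here are the inequalities, the choice of the edges that may be deleted, and the counting argument of Lemmas 4 and 5.

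Section 2 presents the problem and Section 3 the tree inequalities. Sections 4 and 5 prove the two bounds, and Section 6 gives conclusions.

## 2 The 1-RPP with concave costs

Let $G=(V,E_R\cup E_{NR})$ be a connected graph in which each required edge $e\in E_R$ has its own parallel non-required edge $e'$. Servicing $e\in E_R$ costs $c^s_e$, and we put $C_R=\sum_{e\in E_R}c^s_e$. The first traversal of $e\in E_{NR}$ costs $a_e$ and the second costs $b_e$. Throughout the paper we assume:

**(A)** Every vertex must be visited, $0\le b_e\le a_e$ for all $e\in E_{NR}$, and $c^s_e\ge a_{e'}$ for all $e\in E_R$.

The first condition includes the case $V_R=V$ of [1], and it also allows vertices that meet no required edge.

A *tour* is a pair of binary vectors $y\le x$ on $E_{NR}$ such that $E_R$, together with $x_e+y_e$ copies of each $e\in E_{NR}$, forms an even connected graph on $V$. Its cost is $C_R+a\cdot x+b\cdot y$. For any point $(x,y)$ we write

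$$z=x-y,\qquad d=a+b,\qquad \Lambda=C_R+a\cdot z .$$

The cost is then $\Lambda+d\cdot y$, and $a\le d\le 2a$.

Let $\delta_R(S)$ and $\delta(S)$ be the sets of required and of non-required edges with exactly one end in $S$. All tours satisfy

$$0\le y\le x\le 1, \tag{1}$$

$$z(\delta(S))\ge 1\qquad \forall S\subset V \text{ with } |\delta_R(S)|=1. \tag{2}$$

Inequalities (2) are a special case of the parity inequalities (25) of [1].

Let $H$ be the graph obtained by shrinking each component of $(V,E_R)$ to a node. Its *root* is the node containing the depot. We identify sets of nodes with the corresponding subsets of $V$. All partitions below are partitions of the nodes of $H$, and $\delta(P)$ is the set of edges joining different parts of $P$.

For weights $w\ge0$ and $t>0$, let $P_w(t)$ be the partition into the components of the edges with $w_e<t$. Each of its parts induces a subtree of any minimum spanning tree for $w$, and the edges of this subtree have weight below $t$.

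We use two standard facts. An *$O$-join* is an edge set whose odd-degree vertices are exactly those in $O$.

**(F1)** Let $\kappa(F)$ be the number of components of the spanning subgraph of $H$ with edge set $F$. By Kruskal's algorithm, the least weight of an edge set whose addition makes $F$ connected is $\int_0^\infty\big(\kappa(F\cup\{e:w_e<t\})-1\big)\,dt$.

**(F2)** If $\ell,\xi\ge0$ and $\xi$ has value at least 1 on every cut of a graph, then every vertex set $O$ of even size has an $O$-join of $\ell$-length at most $\ell\cdot\xi$. A shortest $O$-join can be found in polynomial time [12].

**Note 1** We will build even connected graphs from $E_R$, single copies of edges charged $a_e$, and pairs of copies charged $d_e$. Repeatedly removing two copies of any edge that appears at least three times gives a tour. Since $a\le d\le 2a$, its cost is at most $C_R$ plus the total charge.

## 3 Tree inequalities

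Let $G$ be a cycle on $n$ vertices with $E_R=\emptyset$, $a=1$ and $b=0$. Every tour costs at least $n-1$. The point $x=y=1/2$ costs $n/2$ and satisfies all connectivity and parity inequalities. Moreover, $x+y$ counts the traversals of an actual tour, so no valid inequality in $x+y$ alone removes this point. Obtaining a gap below 2 therefore requires further inequalities that distinguish $x$ from $y$.

Let $P=\{S_0,\dots,S_p\}$, $p\ge1$, be a partition, and let $\Gamma$ be any tree whose vertices are its parts. For $e\in\delta(P)$, let $h_e$ be the distance in $\Gamma$ between the parts containing the ends of $e$. The *tree inequality* is

$$\sum_{e\in\delta(P)}\big(h_e\,x_e+(2-h_e)\,y_e\big)\ \ge\ 2p. \tag{3}$$

For $p=1$ this is the connectivity inequality $(x+y)(\delta(S_0))\ge2$. When $\Gamma$ is a star centered at $S_0$, it is the p-connectivity inequality (29) of [1] with all parts required. Coefficient pairs $(h,2-h)$ also occur in the K-C inequalities of [1, 2], and tree distances occur in the honeycomb inequalities of [13].

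We denote by LP($G$) the polytope defined by (1), (2) and (3). Define the *deficiency* of a node set $U$ as

$$\operatorname{def}(U)=1-\tfrac12 z(\delta(U)).$$

For the $j$-th edge of $\Gamma$, let $U_j$ be the union of the parts on the side of that edge not containing the root. An edge $e\in\delta(P)$ lies in exactly $h_e$ of the cuts $\delta(U_j)$. Hence (3) is equivalent to

$$y(\delta(P))\ \ge\ \sum_{j=1}^p \operatorname{def}(U_j). \tag{4}$$

**Theorem 1** *Every tour satisfies the tree inequalities.*

**Proof:** In a tour each $z(\delta(U_j))$ is even. Hence the right side of (4) is at most the number $k$ of indices with $z(\delta(U_j))=0$. Deleting these $k$ edges from $\Gamma$ divides the nodes into $k+1$ sets. No required edge, and no edge traversed exactly once, joins two of these sets. The tour is connected, so at least $k$ edges of $\delta(P)$ are traversed twice. ∎

**Theorem 2** *Inequality (3) induces a facet of the convex hull of the tours if the following hold:*

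- *in $G$, each part is a single vertex or is 3-edge connected by its non-required edges;*
- *parts adjacent in $\Gamma$ are joined by at least three edges;*
- *the graph obtained by shrinking the parts has no cut vertex.*

**Proof:** Call *pattern* a choice of multiplicities $0,1,2$ on $\delta(P)$ that is even and connected after shrinking the parts. Every pattern extends to a tour. In each part, take any join $J$ that corrects the parities, traverse it once, and traverse the other non-required edges twice. The left side of (3) depends only on the pattern. Doubled spanning trees of the shrunk graph are tight, and doubling all of $\delta(P)$ is not.

Suppose that all tight tours satisfy $\lambda\cdot z+\mu\cdot y=\gamma$. Let $e$ lie inside a part. Choosing $J$ without $e$ and dropping the two copies of $e$ gives $\mu_e=0$.

Now fix $J$, and let $\lambda'$ be $\lambda$ with its sign reversed on $J$. Replacing $J$ by $J\triangle C$ gives $\lambda'(C)=0$ for every even edge set $C$ of the part. Take two edge-disjoint paths $C_1,C_2$ in the part that join the ends of $e$ and avoid $e$. The even sets $C_1\cup\{e\}$, $C_2\cup\{e\}$ and $C_1\cup C_2$ give $\lambda_e=0$.

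Any two edges of the shrunk graph lie on a common cycle, so there are two spanning trees that differ in exactly these edges. Thus $\mu_e$ has a common value $2\nu$ on $\delta(P)$.

Start from a doubled spanning tree that follows $\Gamma$. Replacing one doubled edge by single copies of two edges $e,f$ between the same parts preserves tightness, so $\lambda_e+\lambda_f=2\nu$. Since there are at least three such edges, $\lambda_e=\nu$ whenever $h_e=1$.

If $h_e\ge2$, add one copy of $e$ to the doubled tree and remove one copy of each edge on the tree path between its ends. This pattern is tight, so $\lambda_e=h_e\nu$. The equation is therefore a multiple of (3) written with equality. ∎

We now derive the consequence of (3) that the rounding uses. Fix a point $(x,y)$ satisfying (1). For $0<\theta<1$, call a nonempty node set $U$ *$\theta$-thin* if it does not contain the root and $\operatorname{def}(U)>\theta$. Regard node sets as vectors over GF(2). For a partition $P$, let

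- $\sigma_\theta(P)$ be the number of $\theta$-thin parts of $P$;
- $k_\theta(P)$ be the dimension of the span of the $\theta$-thin unions of parts of $P$.

Clearly $\sigma_\theta(P)\le k_\theta(P)$, and refining $P$ cannot decrease $k_\theta(P)$. Put

$$q(P)=\int_0^1k_\theta(P)\,d\theta,\qquad M_w=\int_0^\infty q(P_w(t))\,dt .$$

It follows that $M_w\le M_{w'}$ whenever $w\le w'$.

**Lemma 1** *Let $(x,y)\in$ LP($G$). Then $y(\delta(P))\ge q(P)$ for every partition $P$. If $w\ge0$ and $T$ is a minimum spanning tree of $H$ for $w$, then $M_w\le w\cdot y$ and*

$$w(T)\ \le\ w\cdot z+\int_0^\infty\!\!\int_0^1\sigma_\theta(P_w(t))\,d\theta\,dt\ \le\ w\cdot z+M_w. \tag{5}$$

**Proof:** Shrink the parts of $P$ and let $\Gamma$ be a Gomory–Hu tree [14] for the capacities $z$. Thus $\delta(U_j)$ is a minimum cut between the ends of the $j$-th edge of $\Gamma$.

A union of parts $U$ that avoids the root is the sum of the sets $U_j$ over the edges of $\Gamma$ whose ends it separates. Each of these satisfies $\operatorname{def}(U_j)\ge\operatorname{def}(U)$. Since the $U_j$ are independent, $k_\theta(P)$ is the number of $\theta$-thin $U_j$. Therefore

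$$q(P)=\sum_j\max\{0,\operatorname{def}(U_j)\}. \tag{6}$$

Contract the edges of $\Gamma$ with nonpositive deficiency and apply (4) to the resulting coarser partition. This gives $y(\delta(P))\ge q(P)$. Every edge of $\delta(P_w(t))$ has $w_e\ge t$, so integration gives $M_w\le w\cdot y$.

Finally, sum the identity $1=\frac12z(\delta(X))+\operatorname{def}(X)$ over the parts $X$ that avoid the root. We obtain $|P|-1\le z(\delta(P))+\int_0^1\sigma_\theta(P)\,d\theta$. Together with (F1), this gives (5). ∎

## 4 Rounding within 3/2

Fix $(x,y)\in$ LP($G$). We first show that parity can be corrected by covering the thin sets.

**Lemma 2** *Give each $e\in E_{NR}$ length $a_e$, and add parallel copies of some edges with any nonnegative lengths. Denote all these lengths by $\ell$. Let $K_\theta$ be a set of edges and copies, piecewise constant in $\theta$, that meets the cut of every $\theta$-thin set. Then every $O\subseteq V$ of even size has an $O$-join of length at most $\Lambda/2+\int_0^1\ell(K_\theta)\,d\theta$.*

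**Proof:** Let $\xi$ be the sum of three vectors: $z/2$, the vector with value $1/2$ on the edges $e'$ for $e\in E_R$, and the average over $\theta$ of the incidence vectors of $K_\theta$. By (A), $\ell\cdot\xi$ is at most the stated bound.

A cut of $G$ with at least two required edges has $\xi$-value at least 1. By (2), so does a cut with exactly one. Any other cut is $\delta(U)$ for a node set $U$ avoiding the root. It receives $1-\operatorname{def}(U)$ from $z/2$, and it meets $K_\theta$ for all $\theta<\operatorname{def}(U)$. Now apply (F2). ∎

The following *scan* completes a partial cover. Let $T$ be a minimum spanning tree for weights $w$, let $A\subseteq T$, and fix $\theta$. Go through $T\setminus A$ in a fixed order of nondecreasing weight. Accept $f$ if there is a $\theta$-thin set $U_f$ whose cut contains $f$ but contains no edge of $A$ and no edge already accepted. Let $B$ be the set of accepted edges.

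**(S1)** $A\cup B$ meets the cut of every $\theta$-thin set. Otherwise the first tree edge of an uncovered cut would have been accepted.

**(S2)** For $f\in B$, the cut $\delta(U_f)$ contains no edge of $A$ and, for the same reason, no edge scanned before $f$. In particular, $U_f$ is a union of parts of $P_w(t)$ for every $t\le w_f$.

For the rest of this section, $T$ is a minimum spanning tree of $H$ for $a$. For $A\subseteq T$, let $\Phi(A)$ be the least $d$-weight of an edge set whose addition makes $T\setminus A$ connected. Deleting $A$ and reconnecting with doubled edges changes the same parities as doubling $A$, and it changes the cost by $\Phi(A)-a(A)$. We now choose sets $A$ for which this change is small.

A *cluster* is a part of some $P_a(u)$, $u>0$, that avoids the root. Clusters induce subtrees of $T$, and any two of them are nested or disjoint. In order of increasing size, we assign to each cluster $X$ an *exit* $f_X\in T\cap\delta(X)$:

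(i) If some cluster $Y\subsetneq X$ has $f_Y\in\delta(X)$, choose such a $Y$ with the largest deficiency and set $f_X=f_Y$.

(ii) Otherwise, choose an edge $(v,v')\in\delta(X)$ of least $d$-weight, with $v\in X$. Let $f_X$ be the edge by which the path in $T$ from $v$ to $v'$ leaves $X$.

Each edge of $T$ carries two opposite arcs. The *exit arc* of $X$ is $f_X$ directed out of $X$. Given a partition $Q$, an arc is *$Q$-supported* if the part of $Q$ containing its tail also contains a node on the head's side of the arc in $T$.

**Lemma 3** *Let $X$ be a cluster contained in a part of $P_a(u)$. Unless $X$ is itself a part of $Q=P_d(2u)$, its exit arc is $Q$-supported.*

**Proof:** Since $d\le2a$, the partition $P_a(u)$ refines $Q$. Thus $X$ is properly contained in a part of $Q$. We use induction on $|X|$. In case (i), $Y$ satisfies the hypotheses and has the same exit arc as $X$. In case (ii), some edge of $\delta(X)$ has $d$-weight below $2u$, and hence so does $(v,v')$. Therefore $v'$, which is on the head's side, lies in the same part of $Q$ as $X$. ∎

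**Lemma 4** *Let $A\subseteq T$, and suppose that $s$ of the arcs on the edges of $A$ are $Q$-supported. If $T\setminus A$ has $\kappa$ components after the parts of $Q$ are shrunk, then $2(\kappa-1)\le 2|A|-s$.*

**Proof:** Contracting $T\setminus A$ in $T$ gives a tree with $|A|+1$ nodes. Color its nodes according to the $\kappa$ components. A supported arc points into a branch that contains a node of the same color as its tail.

Consider a color with $m$ nodes, and root the tree at one of them. At most $m-1$ arcs with a tail of this color point towards that root. To each supported arc with such a tail that points away from the root, assign a node of this color of least depth in the branch it enters. The tail is the nearest proper ancestor of that node with the same color, so the node determines the arc. Hence there are at most $m-1$ such arcs.

Summing $2(m-1)$ over the colors gives $s\le2(|A|+1-\kappa)$. ∎

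Let $A_\theta$ be the set of exits of the $\theta$-thin clusters. Let $B_\theta$ be the result of the scan with $w=a$ and $A=A_\theta$.

**Lemma 5** *For every $\theta\in(0,1)$,*

$$\Phi(A_\theta)-a(A_\theta)+a(B_\theta)\le\int_0^\infty\!\big(k_\theta(P_a(u))-\sigma_\theta(P_a(u))\big)\,du+\frac12\int_0^\infty\! k_\theta(P_d(t))\,dt .$$

**Proof:** We write "thin" for "$\theta$-thin". Fix $u>0$ and put $P=P_a(u)$ and $Q=P_d(2u)$. Let $A$ and $B$ consist of the edges with $a_f\ge u$ in $A_\theta$ and $B_\theta$, respectively. Let

$$\kappa=\kappa\big((T\setminus A_\theta)\cup\{e:d_e<2u\}\big).$$

The edges of $A_\theta\setminus A$ have $d_f<2u$, so replacing $A_\theta$ by $A$ does not change $\kappa$. We will prove that

$$2(\kappa-1)-|A|+|B|\ \le\ k_\theta(P)-\sigma_\theta(P)+k_\theta(Q). \tag{7}$$

By (F1), integrating (7) over $u$ gives the lemma.

Call a thin cluster $X$ *closed* if it is a union of at least two parts of $P$ and no thin cluster $Y\subsetneq X$ has $f_Y\in\delta(X)$. Let $\mathcal L$ consist of the thin parts of $P$ and the closed clusters. Let $L$ be the set of their exits. These exits lie in $\delta(P)$, so $L\subseteq A$.

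(a) *Every edge $f\in A\setminus L$ carries a $Q$-supported arc.* Take a minimal thin cluster $X$ with $f_X=f$. Since $f\notin L$, the cluster $X$ is neither closed nor a part of $P$.

Suppose that $X$ is a union of several parts. Then some thin $Y\subsetneq X$ has its exit in $\delta(X)$. The cluster selected by rule (i) has at least the deficiency of $Y$, so it is thin, and its exit is $f$. This contradicts minimality. Hence $X$ is properly contained in a part of $P$, and Lemma 3 applies.

(b) *The edges of $L$ carry at least $\sigma_\theta(P)-k_\theta(Q)$ supported arcs.* The thin parts of $P$ have distinct exit arcs, because their tails lie in different parts. At most $k_\theta(Q)$ of these parts are parts of $Q$. Lemma 3 applies to the others.

By (a), (b) and Lemma 4, the left side of (7) is at most $|L|+|B|-\sigma_\theta(P)+k_\theta(Q)$. It remains to prove the following.

(c) $|L|+|B|\le k_\theta(P)$. Let $\mathcal W$ be the span of the thin unions of parts of $P$. Each edge $f$ defines a linear form on $\mathcal W$, with value 1 at $U$ exactly when $f\in\delta(U)$. The sets $L$ and $B$ are disjoint, so it suffices to show that the forms of $L\cup B$ are independent. Suppose that a nonempty $F\subseteq L\cup B$ meets $\delta(U)$ in an even number of edges for every $U\in\mathcal W$.

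If $F$ meets $B$, let $f$ be the edge of $F\cap B$ scanned last. By (S2), $U_f\in\mathcal W$ and $F\cap\delta(U_f)=\{f\}$, a contradiction. So $F\subseteq L$.

For each edge of $F$, choose one member of $\mathcal L$ that has it as its exit. Let $X_1,\dots,X_m$ be the maximal chosen sets. They are disjoint. Any other chosen set $Y$ lies properly in some $X_i$. That $X_i$ must be closed, so both ends of $f_Y$ lie in $X_i$.

Contract the subtrees $X_1,\dots,X_m$ in $T$. Exactly $m$ edges of $F$ remain, namely the exits of the $X_i$. Since $X_i\in\mathcal W$, each $X_i$ meets a positive even number of them. These $m$ edges have only $2m$ ends, so all their ends lie among the $m$ contracted nodes. They therefore contain a cycle, which is impossible in a tree. ∎

**Theorem 3** *Under (A), from any $(x,y)\in$ LP($G$) one can compute in deterministic polynomial time a tour of cost at most*

$$\tfrac32\Lambda+M_a+\tfrac12M_d\ \le\ \tfrac32\,(C_R+a\cdot x)+\tfrac12\,b\cdot y. \tag{8}$$

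*In particular, the integrality gap of LP($G$) is at most 3/2.*

**Proof:** The sets $A_\theta$ are nested. Order $T$ as $f_1,f_2,\dots$ so that each $A_\theta$ is an initial segment. As in Edmonds' greedy algorithm [15], put

$$\rho_{f_i}=\Phi(\{f_1,\dots,f_i\})-\Phi(\{f_1,\dots,f_{i-1}\}).$$

For $f\in T\setminus A$, (F1) shows that $\Phi(A\cup\{f\})-\Phi(A)$ is the measure of the values $t$ for which the tree copy of $f$ is a bridge in the disjoint union of the edge sets $T\setminus A$ and $\{e:d_e<t\}$. This increment cannot decrease when $A$ grows. Consequently,

$$\Phi(A)\le\rho(A)\ \ \forall A\subseteq T,\qquad \Phi(A_\theta)=\rho(A_\theta),\qquad \rho_f\ge\Phi(\{f\})\ge a_f .$$

The last inequality holds because every edge $e$ that reconnects $T\setminus\{f\}$ has $d_e\ge a_e\ge a_f$.

To the graph $(V,E_{NR})$ with lengths $a$, add a *deletion copy* of each $f\in T$ with length $\rho_f-a_f\ge0$. Let $O$ be the set of odd-degree vertices of $E_R\cup T$ in $G$, and compute a shortest $O$-join $J$. Let $J_1$ be its set of ordinary edges, and let $A\subseteq T$ be the set of edges whose deletion copies it uses.

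Take $E_R$, $T\setminus A$, $J_1$, and two copies of a cheapest set that reconnects $T\setminus A$. This graph is even and connected. By Note 1, it gives a tour of cost at most

$$C_R+a(T)-a(A)+a(J_1)+\Phi(A)\ \le\ C_R+a(T)+\ell(J).$$

All these steps take polynomial time, since there are fewer than $2|V|$ clusters. The sets $B_\theta$ are needed only in the analysis.

Apply Lemma 2, letting $K_\theta$ consist of the deletion copies of $A_\theta$ and the ordinary edges of $B_\theta$. This is allowed by (S1), and it gives

$$\ell(J)\le\tfrac12\Lambda+\int_0^1\big(\Phi(A_\theta)-a(A_\theta)+a(B_\theta)\big)\,d\theta .$$

Bound the integral by Lemma 5, and bound $a(T)$ by the first inequality in (5). The terms in $\sigma_\theta$ cancel, which leaves $\frac32\Lambda+M_a+\frac12M_d$. The inequality in (8) follows from $M_a\le a\cdot y$ and $M_d\le d\cdot y$. ∎

For $b=a$, the variable part of (8) is $a\cdot x+\frac12a\cdot(x+y)$. This is Wolsey's bound of a tree plus half of the fractional tour.

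**Note 2** If (3) is imposed only for stars, the classical arguments give 5/3. These inequalities imply $x(\delta(P))\ge|P|-1$, so a minimum spanning tree for $w$ weighs at most $w\cdot x$. Doubling a minimum tree for $d$ and traversing each $e'$ once more costs at most $2\Lambda+d\cdot y$. A minimum tree for $a$ with a shortest join costs at most $\frac32\Lambda+2\,d\cdot y$. Averaging with weights $1/3$ and $2/3$ gives $\frac53(\Lambda+d\cdot y)$.

## 5 A gap below 3/2

Bound (8) is already below 3/2 of the fractional cost when $M_d-M_a$ is large. We construct two more tours for the remaining cases. The first biases the tree towards discounted edges, much as safe edges are favored in [16].

**Lemma 6** *For $(x,y)\in$ LP($G$) and $0<\eta\le1$, one can compute in polynomial time a tour of cost at most $(\frac32+\eta)\Lambda+M_d+(M_d-M_a)/\eta$.*

**Proof:** Let $w=a+\eta b$, and let $T$ be a minimum spanning tree for $w$. Let $B_\theta$ be the result of the scan with these weights and $A=\emptyset$.

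Fix $t$, and consider the edges $f\in B_\theta$ with $a_f<t\le w_f$. By (S2), their sets $U_f$ are unions of parts of $P_w(t)$. The cut of any nonempty sum of these sets contains the earliest of the corresponding edges $f$, and this edge lies inside a part of $P_a(t)$. So these sets are independent modulo the unions of parts of $P_a(t)$. Since $P_w(t)$ refines $P_a(t)$, their number is at most $k_\theta(P_w(t))-k_\theta(P_a(t))$. Integrating over $t$ and $\theta$,

$$\eta\int_0^1b(B_\theta)\,d\theta\le M_w-M_a\le M_d-M_a .$$

Give each $f\in T$ a parallel copy of length $b_f$, which represents its second traversal. Correct the parity of $E_R\cup T$ with a shortest join. By Lemma 2 and Note 1, the resulting tour costs at most

$$C_R+a(T)+\tfrac12\Lambda+(M_d-M_a)/\eta.$$

By (5), $a(T)\le w(T)\le(1+\eta)\,a\cdot z+M_d$, and the bound follows. ∎

The second tour ignores the discounts. We use the result of [5, 6] that a deterministic polynomial algorithm finds a metric TSP tour of length at most $3/2-10^{-36}$ times the subtour bound. Required edges are handled by subdivision, as in [7], where the idea is credited to Lampis. Put $\varepsilon=10^{-36}/2$.

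**Lemma 7** *For $(x,y)\in$ LP($G$), one can compute in polynomial time a tour of cost at most $(\frac32-\varepsilon)(\Lambda+2\,d\cdot y)$.*

**Proof:** Let $m=2/\varepsilon$ and $C'=\sum_{e\in E_R}a_{e'}\le C_R$. Replace each required edge $e$ by a path of $m$ edges of length $a_{e'}/m$, and give the non-required edges lengths $a$.

Put value 1 on the path edges and $x+y$ on the others. Every cut has value at least 2. This is clear if it contains two path edges. If it contains exactly one, it follows from (2), and if it contains none, it follows from (3) with $p=1$.

By the parsimonious property [17], the degree equations can be omitted from a metric subtour relaxation without changing its value. The subtour bound of the shortest-path metric is therefore at most $C'+a\cdot(x+y)$. We obtain a spanning closed walk of length at most $\frac32-2\varepsilon$ times this amount, and we may assume that it uses no edge more than twice.

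On each subdividing path, all multiplicities have the same parity and at most one of them is zero. If they are odd, replace the path by $e$. If they are even, replace it by $e$ and one copy of $e'$. The total increase in cost is at most $2C'/m+(C_R-C')$. By Note 1, we obtain a tour of cost at most $(\frac32-\varepsilon)(C_R+a\cdot(x+y))$. Finally, $C_R+a\cdot(x+y)=\Lambda+2\,a\cdot y\le\Lambda+2\,d\cdot y$. ∎

**Theorem 4** *Under (A), a deterministic polynomial-time algorithm finds a tour whose cost is at most $3/2-10^{-75}$ times the minimum cost over LP($G$). In particular, the integrality gap of LP($G$) is at most $3/2-10^{-75}$.*

**Proof:** Let $(x,y)\in$ LP($G$) have cost $Z=\Lambda+d\cdot y$. Put $\Delta=M_d-M_a\ge0$ and $\eta=\varepsilon/12$.

- If $d\cdot y\le\varepsilon Z/2$, Lemma 7 gives a cost of at most $(\frac32-\frac\varepsilon4)Z$.
- If $\Delta\ge\eta^2Z$, Theorem 3 gives at most $\frac32(\Lambda+M_d)-\Delta\le(\frac32-\eta^2)Z$.
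- Otherwise, Lemma 6 gives at most $\frac32Z+\eta Z-\frac12d\cdot y+\Delta/\eta\le(\frac32-\eta)Z$.

Since $\eta^2>10^{-75}$, the best of the three tours costs at most $(3/2-10^{-75})Z$.

It remains to find a suitable point in polynomial time. The three constructions use only (1), (2), the connectivity inequalities, and the conditions $y(\delta(P))\ge q(P)$ for the at most $2|V|$ partitions $P_a(t)$ and $P_d(t)$.

For a fixed $P$, the last condition is equivalent to the linear inequalities $y(\delta(P))\ge\sum_i\operatorname{def}(U_i)$, taken over all independent families of unions of parts that avoid the root. Indeed, at most $k_\theta(P)$ members of such a family are $\theta$-thin, so the sum is at most $q(P)$. By (6), a Gomory–Hu tree supplies a family that attains $q(P)$. It therefore also solves the separation problem.

Connectivity inequalities are separated by a minimum cut computation in $H$. Inequalities (2) are separated by at most one minimum cut computation per required edge, after contracting the other required edges. By the ellipsoid method [18], we can optimize over this relaxation in polynomial time. It contains LP($G$), so rounding an optimal point proves the theorem. ∎

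**Note 3** The condition $b\le a$ cannot be omitted. Take the Petersen graph with $E_R=\emptyset$, $a=0$ and $b=1$. The point $x=2/3$, $y=0$ has no cut of positive deficiency, so it belongs to LP($G$), and it costs 0. A tour of cost 0 would be a Hamiltonian cycle, and this graph has none.

## 6 Conclusions

When every vertex must be visited and the costs satisfy (A), the tree inequalities give the 1-RPP formulation a guarantee below 3/2, whatever the discounts on second traversals. The part of the relaxation that the proof needs can be optimized in polynomial time.

The exact gap remains unknown. It is at least that of the subtour relaxation of the TSP, because for $E_R=\emptyset$ every subtour point $x$ gives a point $(x,0)$ of LP($G$). We have not determined whether p-connectivity inequalities in place of (3) already give 3/2. Our results also do not cover graphs with optional vertices, where the problem contains the Steiner tree problem.
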